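# Four-wise Normality Suffices for the Normal FWER, Three-wise Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n$ equicorrelated normal statistics with positive correlation, the familywise error rate (FWER) of the Bonferroni method tends to zero, and a much smaller cutoff attains the target level. We ask how much of the joint normality these facts need. Suppose only that every $m$ of the statistics are equicorrelated normal. For $m=2$, the Bonferroni FWER already tends to zero. For $m=4$, its worst-case value is within a constant factor of the normal value, and the smaller cutoff remains asymptotically valid. Both statements fail for $m=3$: the Bonferroni FWER can be larger by a power of $n$, and the FWER at the smaller cutoff can tend to one. We extend the results on the Bonferroni method to generalized familywise error rates.

## 1. Introduction

Dependence among test statistics can change the behavior of a multiple testing procedure completely. The equicorrelated normal model is the standard setting for studying this effect; see Proschan and Shaw [13] and Das and Bhandari [3]. Dey and Bhandari [7] prove that in this model the Bonferroni FWER tends to zero for every positive correlation. Dey treats stepwise procedures in [5] and other joint distributions in [6]. Datta and Dey [4] give an explicit smaller cutoff whose FWER tends to the target level. It is asymptotically equivalent to the classical cutoff of Dunnett [8].

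These works assume a model for the joint law of all $n$ statistics. When $n$ is large, it is much easier to justify normality for a few statistics at a time. We therefore ask how many statistics at a time must be jointly normal for the normal FWER calculations to remain valid.

Two lines of earlier work suggest opposite answers. For correlation zero, the question concerns unions of $m$-wise independent events [2, 12, 14], and no fixed $m$ determines the limiting FWER. On the other hand, Newman [11] shows that an *infinite* exchangeable sequence is normal as soon as four coordinates are jointly normal. Zheng and Zhou [15] prove his conjecture that two coordinates suffice. These rigidity theorems do not apply to a finite family.

We establish that for every correlation in $(0,1)$ the answer is exactly four.

Section 2 sets up the framework. Section 3 contains the main theorem, its proof, and a bound for arbitrary positive correlations. Section 4 treats generalized familywise error rates. Section 5 tabulates the rates of decay, and Section 6 lists what remains open.

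## 2. Preliminaries

We observe $X_i\sim N(\mu_i,1)$, $1\le i\le n$, and reject $H_{0i}:\mu_i=0$ when $X_i$ exceeds a common cutoff $u$. For a given law of the errors $X_i-\mu_i$, the FWER is largest under the global null, which we assume from now on. Write $\bar\Phi=1-\Phi$, let $\bar X$ be the sample mean, and put $V_u=\#\{i:X_i>u\}$.

Fix $\alpha,\rho\in(0,1)$, and let $\mathbb G$ be the law $N_n(\mathbf 0,(1-\rho)I_n+\rho\mathbf 1\mathbf 1')$. A law on $\mathbb R^n$ is *$m$-wise normal* if all its $m$-dimensional marginals agree with those of $\mathbb G$. It need not be exchangeable. Let $\mathcal P_m$ be the class of such laws, and define
$$
FWER_{\mathbb G}(u)=\mathbb G(V_u\ge1),\qquad FWER_m(u)=\sup_{\mathbb P\in\mathcal P_m}\mathbb P(V_u\ge 1).
$$
Then $FWER_m(u)$ is nonincreasing in $m$ and is at least $FWER_{\mathbb G}(u)$. Throughout,
$$
s=\sqrt{1-\rho},\qquad \kappa=\kappa(\rho)=\frac{1-s}{1+s},\qquad c=c_{\alpha,n}=\Phi^{-1}(1-\alpha/n),\qquad b=(1-s)c .
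$$
Thus $c$ is the Bonferroni cutoff. It satisfies $c=\sqrt{2\ln n}+o(1)$ and $e^{-c^2/2}\asymp c/n$. Constants denoted by $C$ do not depend on $n$ or $\mathbb P$.

**Theorem 2.1** (Dey and Bhandari [7]). *$FWER_{\mathbb G}(c)\to0$ as $n\to\infty$.*

Under $\mathbb G$ we may write $X_i=\theta+Z_i$, where $\theta\sim N(0,\rho)$ and the $Z_i\sim N(0,s^2)$ are all independent. Given $\theta\ge b$, each test rejects with probability at least $\alpha/n$. Since $b^2/\rho=\kappa c^2$,
$$
FWER_{\mathbb G}(c)\ \ge\ (1-e^{-\alpha})\,\bar\Phi(\sqrt\kappa\,c)\ \asymp\ c^{-1}e^{-\kappa c^2/2}\ \asymp\ n^{-\kappa}(\ln n)^{-(1-\kappa)/2}. \tag{1}
$$
Also, $\max_i X_i=\theta+sc+o_p(1)$ under $\mathbb G$. Hence a cutoff $d=d_n$ satisfies $FWER_{\mathbb G}(d)\to\alpha$ exactly when
$$
d=sc+\sqrt\rho\,\Phi^{-1}(1-\alpha)+o(1). \tag{2}
$$
We fix any such cutoff. Those of [4] and [8] are examples.

## 3. Main Results

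**Theorem 3.1.** *Let $\alpha,\rho\in(0,1)$.*

*(a) If $m\ge4$, then*
$$
FWER_m(c)\asymp FWER_{\mathbb G}(c)\asymp n^{-\kappa}(\ln n)^{-(1-\kappa)/2}\qquad\text{and}\qquad FWER_m(d)\to\alpha .
$$

*(b) If $m\le3$, then there is $\epsilon>0$ such that*
$$
FWER_m(c)\ge n^{-\kappa+\epsilon}\ \text{ for all large } n,\qquad\text{and}\qquad FWER_m(d)\to1 .
$$
*This remains true if the supremum is restricted to exchangeable laws.*

It suffices to treat $m=4$ and $m=3$. We proceed in the following steps.

1. Under four-wise normality, we show that the empirical moment generating function is close to that of $N(\bar X,s^2)$, for arguments as large as a multiple of $c$.
2. We use products of three such transforms in place of exponentials of the unavailable factor $\theta$. This gives (a).
3. We find a polynomial tilt that thickens the upper tail while lowering the weight of every bounded triple with sum zero, real or complex.
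4. We embed the tilted law in an exactly three-wise normal law. This gives (b).

### Four-wise normality

For $z\in\mathbb C$, put
$$
R(z)=\frac1n\sum_{i=1}^n e^{zX_i-s^2z^2/2}.
$$
A product of at most four sums of the form $\sum_i h(X_i)$ has the same expectation under every $\mathbb P\in\mathcal P_4$. We may therefore compute such expectations under $\mathbb G$. There
$$
R(z)=e^{z\theta}\{1+\xi(z)\},
$$
where $\xi(z)$ is the average of the centered i.i.d. variables $e^{zZ_i-s^2z^2/2}-1$.

The first lemma is a quantitative, finite-$n$ counterpart of Newman's four-point theorem [11].

**Lemma 3.1.** *Let $\delta,\lambda,\omega\ge0$, possibly depending on $n$, and put*
$$
D=\{z:-\lambda\le\operatorname{Re}z\le\delta+\lambda,\ |\operatorname{Im}z|\le\omega\},\qquad \Lambda=\max_{z\in D}|z|.
$$
*Suppose $s\Lambda\le 2c/5$. Let $\mathcal E$ be the event that $|R(z)e^{-z\bar X}-1|\le c^{-1/2}$ for all $z\in D$. Then, for large $n$, uniformly in $t>0$ and $\mathbb P\in\mathcal P_4$,*
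$$
\mathbb P\big(R(\delta)\ge t,\ \mathcal E^c\big)\le n^{-2}+n^{-1+o(1)}\,t^{-2}\exp(2\rho\delta^2+s^2\Lambda^2).
$$

*Proof of Lemma 3.1.* Direct calculation gives
$$
\mathbb E|\xi(z)|^2\le n^{-1}e^{s^2|z|^2},\qquad \mathbb E|\xi(z)|^4\le C\big(n^{-2}e^{2s^2|z|^2}+n^{-3}e^{6s^2|z|^2}\big).
$$
Since $e^{s^2\Lambda^2}\le n^{8/25+o(1)}$, both moments are at most $n^{-1+o(1)}e^{s^2\Lambda^2}$ when $|z|\le\Lambda+2$.

Let $\Delta(z,z')=R(z)R(z')-R(z+z')$. Under $\mathbb G$,
$$
\Delta(z,z')=e^{(z+z')\theta}\{\xi(z)+\xi(z')+\xi(z)\xi(z')-\xi(z+z')\}.
$$
Note that $z\mapsto\delta-z$ preserves $D$. Let $U$ be the union of the unit bidiscs centered at the points $(z,\delta-z)$, $z\in D$. Each term of $|\Delta|^2$ involves at most four sums. So, at every point of $U$,
$$
\mathbb E_{\mathbb P}|\Delta|^2\le n^{-1+o(1)}\exp(2\rho\delta^2+s^2\Lambda^2). \tag{3}
$$
Let $\Delta^*$ be the supremum of $|\Delta|+|\partial_1\Delta|$ over the centers of these bidiscs. As $\Delta$ is entire, $(\Delta^*)^2\le C\int_U|\Delta|^2$. The volume of $U$ is $O(c^2)$, so $\mathbb E_{\mathbb P}(\Delta^*)^2$ also satisfies (3).

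By Markov's inequality and the union bound, we have $\Delta^*\le t/c^3$ and $\max_i|X_i|\le2c$ outside an event of the stated probability. If also $R(\delta)\ge t$, then on $D$
$$
R(z)R(\delta-z)=R(\delta)\{1+O(c^{-3})\},\qquad R'(z)R(\delta-z)=R'(\delta)+O(c^{-3})R(\delta).
$$
Thus $R$ has no zero in $D$, and
$$
\frac{R'(z)}{R(z)}=\Big\{\frac{R'(\delta)}{R(\delta)}+O(c^{-3})\Big\}\{1+O(c^{-3})\}.
$$
At $z=0$ the left side equals $\bar X=O(c)$. Hence $R'/R=\bar X+O(c^{-2})$ on $D$. Integrating from $0$ gives $R(z)=\exp\{z\bar X+O(1/c)\}$, so $\mathcal E$ holds. ∎

From now on, $\omega=\varepsilon_0c$ for a constant $\varepsilon_0\in(0,1/10]$, and
$$
\lambda_1=\frac{c}{3s(1+s)},\qquad\lambda_2=\frac c{3s},\qquad S_{\nu,t}=\frac1{2\omega}\int_{-\omega}^{\omega}R(\nu+iy)e^{-iyt}\,dy .
$$

**Lemma 3.2.** *Let $\mathbb P\in\mathcal P_4$, and let $(Y,\nu)$ be either $(1,s\lambda_1)$ or $(V_c,-\lambda_1)$. For all real $t$ and $u$,*
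$$
\mathbb E\big[YR(\nu)^3\big]\le Ce^{3\nu b-\kappa c^2/2}, \tag{4}
$$
$$
\mathbb E\big[Y|S_{\nu,t}|^2R(\nu)\big]\le Cc^{-1}e^{3\nu b-\kappa c^2/2}, \tag{5}
$$
$$
\mathbb E\big[V_uR(-\lambda_2)^3\big]\le Cc\,e^{-3\lambda_2(u-sc)}. \tag{6}
$$

*Proof of Lemma 3.2.* We may work under $\mathbb G$. Let $z_1,z_2,z_3$ have a common real part $\nu$ with $s|\nu|\le c/3$, and imaginary parts at most $\omega$ in modulus. Expand $\prod_l\{1+\xi(z_l)\}$ as an average over triples of indices. A triple of distinct indices has expectation $1$. The other triples contribute at most
$$
Ce^{3s^2\omega^2/2}\big(n^{-1}e^{s^2\nu^2}+n^{-2}e^{3s^2\nu^2}\big)=O(n^{-1/2}).
$$
If $\nu<0$, conditioning on $\{Z_1>x\}$ decreases every positive moment of $e^{\nu Z_1}$. The same estimate then holds conditionally, uniformly in $x$, once the triples containing the index $1$ are included in the error term. Therefore
$$
\mathbb E\Big[Y\prod_{l=1}^3R(z_l)\,\Big|\,\theta\Big]=\mathbb E[Y\mid\theta]\,e^{(z_1+z_2+z_3)\theta}\{1+O(n^{-1/2})\} \tag{7}
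$$
for $Y=1$, and also for $Y=V_u$ when $\nu<0$.

Consider the measure $A\mapsto\mathbb E[Ye^{3\nu(\theta-b)};\theta\in A]$. In the first case $3\nu=b/\rho$, and this measure is $e^{-\kappa c^2/2}N(b,\rho)$. In the second case we use $\theta\mid X_1=x\sim N(\rho x,\rho s^2)$. The measure is then a mixture of normal laws of variance $\rho s^2$, with total mass at most
$$
\alpha\exp\{-3\lambda_1(\rho c-b)+9\lambda_1^2\rho s^2/2\}=\alpha e^{-\kappa c^2/2}.
$$
In both cases, its mass and its density are at most $Ce^{-\kappa c^2/2}$.

Now (4) follows from (7). By (7), the left side of (5) equals
$$
\mathbb E\Big[Ye^{3\nu\theta}\Big\{\frac{\sin^2\omega(\theta-t)}{\omega^2(\theta-t)^2}+O(n^{-1/2})\Big\}\Big].
$$
The fraction has Lebesgue integral $\pi/\omega$, which gives (5). Finally, Chernoff's bound gives
$$
\mathbb E[V_u\mid\theta]\le ne^{-c^2/2}e^{3\lambda_2(\theta-u+sc)},
$$
and (6) follows from (7). ∎

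*Proof of Theorem 3.1(a).* Let $\mathbb P\in\mathcal P_4$. Take $\lambda=\lambda_1$ in Lemma 3.1, with $\delta$ to be chosen below. For both values of $\nu$ in Lemma 3.2,
$$
|S_{\nu,t}|^2R(\nu)\ge\tfrac12e^{3\nu\bar X}\qquad\text{on }\mathcal E\cap\{|\bar X-t|\le1/c\}.
$$
Divide the line into intervals of length $1/c$, with $b$ as an endpoint. Apply (5) and Markov's inequality to the event that $\bar X$ lies in a given interval. Use $(Y,\nu)=(1,s\lambda_1)$ to the right of $b$, and $(V_c,-\lambda_1)$ to the left. Summing over the intervals gives
$$
\mathbb P(V_c\ge1,\ \mathcal E)\le Cc^{-1}e^{-\kappa c^2/2}\sum_{j\ge0}\big(e^{-3s\lambda_1j/c}+e^{-3\lambda_1j/c}\big)\le Cc^{-1}e^{-\kappa c^2/2}. \tag{8}
$$
It remains to show that $\mathbb P(V_c\ge1,\mathcal E^c)$ is of smaller order.

Suppose first that $s\ge1/8$. Take $\delta=0$ and $t=1$ in Lemma 3.1. Then
$$
\mathbb P(\mathcal E^c)\le n^{-1+2/(9(1+s)^2)+2\varepsilon_0^2+o(1)}.
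$$
Since $9s(1+s)>1$, we have $2/(9(1+s)^2)<2s/(1+s)=1-\kappa$. So this probability is negligible if $\varepsilon_0$ is small enough.

Suppose next that $s<1/8$. Take $\delta=c/4$; then $s\Lambda\le2c/5$ still holds. By (4), the event $\{V_c\ge1,\ R(-\lambda_1)\ge ce^{-\lambda_1b}\}$ has probability $O(c^{-3}e^{-\kappa c^2/2})$. For real $\nu$, Jensen's inequality gives $R(\nu)\ge e^{\nu\bar X-s^2\nu^2/2}$. Hence $R(-\lambda_1)<ce^{-\lambda_1b}$ implies, for large $n$,
$$
\bar X\ge b-\frac{s^2\lambda_1}2-\frac{\ln c}{\lambda_1}\ge\frac{5c}6,\qquad\text{and so}\qquad R(\delta)\ge e^{c^2/5}.
$$
By Lemma 3.1,
$$
\mathbb P\big(R(\delta)\ge e^{c^2/5},\ \mathcal E^c\big)\le n^{-2}+n^{-1+o(1)}e^{c^2(-2/5+1/8+4/25)}=O(1/n).
$$
This is negligible because $\kappa<1$. Together with (1) and (8), these bounds prove the first assertion.

For the second assertion, take $\delta=0$ and $\lambda=\lambda_2$ in Lemma 3.1, so that $\mathbb P(\mathcal E)\to1$ uniformly over $\mathcal P_4$. For fixed real $y$, the variable $R(iy)$ is bounded and has mean $e^{-\rho y^2/2}$. On $\mathcal E$ it is within $c^{-1/2}$ of $e^{iy\bar X}$. Hence $\bar X$ converges in law to $N(0,\rho)$ along any sequence of four-wise normal laws.

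For $\eta>0$, (6) and Markov's inequality give
$$
\mathbb P(V_d\ge1,\ \bar X\le d-sc-\eta,\ \mathcal E)\le Cc\,e^{-\eta c/s}\to0 .
$$
By (2), it follows that $\limsup FWER_4(d)\le\bar\Phi\big(\Phi^{-1}(1-\alpha)-\eta/\sqrt\rho\big)$. Let $\eta\downarrow0$. The matching lower bound holds because $\mathbb G\in\mathcal P_4$. ∎

### Three-wise normality

For a polynomial $f$, let $J_f$ be the polynomial defined by
$$
f(z_1)+f(z_2)+f(z_3)=J_f(T_1,T_2,T_3),\qquad T_j=z_1^j+z_2^j+z_3^j .
$$
Newton's identities give
$$
J_{y^4}=\tfrac12T_2^2+\tfrac43T_1T_3-T_1^2T_2+\tfrac16T_1^4,\qquad J_{y^6}=\tfrac13T_3^2+\tfrac14T_2^3+\cdots. \tag{9}
$$
The omitted terms are multiples of $T_1T_2T_3$, $T_1^3T_3$, $T_1^2T_2^2$, $T_1^4T_2$ and $T_1^6$.

Let $\mathcal F$ be the space of real polynomials divisible by $y^4$. For $f\in\mathcal F$, the polynomial $J_f$ has no constant or linear term. Call $f\in\mathcal F$ *$r$-admissible* if, for some $\eta>0$,
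$$
J_f(0,T_2,T_3)\le-\eta(T_2^2+T_3^2)\qquad\text{for all real } T_2,T_3 \text{ with } T_2^2+T_3^2\le r^2 .
$$
On bounded sets, $|J_f(T)-J_f(0,T_2,T_3)|\le C|T_1|\,|T|$. So an $r$-admissible $f$ satisfies
$$
J_f(T)\le CT_1^2\qquad\text{on each bounded subset of }\{T\in\mathbb R^3:T_2^2+T_3^2\le r^2\}. \tag{10}
$$

The proof of the next lemma adapts the classical duality proof of Runge's theorem.

**Lemma 3.3.** *Let $r>0$, $A\ge0$ and $0\le w<v/2$. There is an $r$-admissible $f$ with $f(v)+Af(-w)>0$.*

*Proof of Lemma 3.3.* Describe the disc $T_2^2+T_3^2\le r^2$ by polar coordinates in $\Omega=[0,r]\times S^1$. For $f\in\mathcal F$, the function $j_f=J_f(0,T_2,T_3)/(T_2^2+T_3^2)$ extends continuously to $\Omega$.

Suppose the lemma fails. Then the subspace $\{(j_f,\,-f(v)-Af(-w)):f\in\mathcal F\}$ of $C(\Omega)\times\mathbb R$ misses the open cone of strictly negative pairs. By the Hahn–Banach theorem, there are a finite measure $\chi\ge0$ on $\Omega$ and a number $t\ge0$, not both zero, such that
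$$
\int j_f\,d\chi=t\{f(v)+Af(-w)\}\qquad\text{for all }f\in\mathcal F. \tag{11}
$$
We show that $t=0$.

To a point of $\Omega$ attach the roots $z_1,z_2,z_3$ of $z^3-T_2z/2-T_3/3$. Their power sums are $0,T_2,T_3$, and $|z_l|^6\le C(T_2^2+T_3^2)$. Let $K_0$ be the compact set of all roots attached to points of $\operatorname{supp}\chi$, and put $K=K_0\cup\{v,-w\}$. Since the cubic is real and its roots sum to zero,
$$
z\in K\setminus\mathbb R\quad\Longrightarrow\quad-2\operatorname{Re}z\in K. \tag{12}
$$
Define a measure on $\mathbb C\setminus\{0\}$ by
$$
\sigma(E)=\int_{(T_2,T_3)\ne0}\frac{\#\{l:z_l\in E\}}{T_2^2+T_3^2}\,d\chi .
$$
Its support is $K_0\setminus\{0\}$.

If $y^7$ divides $f$, then $j_f$ vanishes on $\{0\}\times S^1$. So by (11), the finite complex measure $z^7(\sigma-t\delta_v-tA\delta_{-w})$ annihilates all polynomials. Its Cauchy transform therefore vanishes on the unbounded component of $\mathbb C\setminus K$. A measure is a constant multiple of the distributional $\bar\partial$-derivative of its Cauchy transform. It thus vanishes on any open set where that transform vanishes almost everywhere. This yields the following principle.

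(∗) *Let $U$ be an open half-plane with vertical boundary and $0\notin U$. If $K\cap U$ lies in the union of the real axis and one vertical line, then $\sigma=t\delta_v+tA\delta_{-w}$ on $U$. In particular, $K_0\cap U\subset\{v,-w\}$.*

Let $v^*=\max_K|\operatorname{Re}z|\ge v$. By (12), the non-real points of $K$ satisfy $|\operatorname{Re}z|\le v^*/2$. Apply (∗) to the two half-planes $\pm\operatorname{Re}z>v^*/2$. It follows that $v^*=v$, that $\sigma(\{v\})=t$, and that $|\operatorname{Re}z|\le v/2$ on $K\setminus\{v\}$.

By (12) again, each non-real point of $K$ has either $\operatorname{Re}z=-v/2$ or $|\operatorname{Re}z|\le v/4$. So (∗) applies to the half-plane $\operatorname{Re}z<-v/4$. As $w<v/2$, no point of $K_0$ has real part at most $-v/2$. But every triple with sum zero that contains $v$ also contains such a point. Hence $v\notin K_0$, and $t=\sigma(\{v\})=0$.

Finally, by (9), the polynomial $f=y^4+\eta y^6$ has $j_f>0$ on $\Omega$ for small $\eta>0$. Now (11) forces $\chi=0$, a contradiction. ∎

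The Hubbard–Stratonovich identity writes $e^{L|Q|^2/2}$ as a positive mixture of exponentials of linear functions of $Q$. We need a perturbed version.

**Lemma 3.4.** *Let $K'>0$ and $h\in(0,1)$. There is $\eta>0$ with the following property. Let $0\le h_*\le h$, and let $H,H_*$ be real polynomials in three variables such that*

- *$|H|,|H_*|\le\eta$ on $\{z\in\mathbb C^3:|\operatorname{Re}z_l|\le K'+5,\ |\operatorname{Im}z_l|\le4\}$;*
- *$H_*\le H$ on $[-K'-4,K'+4]^3$.*

*Then for all large $L$ there is a compactly supported finite measure $\Pi\ge0$ on $\mathbb R^3$ such that, uniformly in $Q\in[-K',K']^3$,*
$$
\int e^{Lt\cdot Q}\,\Pi(dt)=e^{L\{|Q|^2/2+H(Q)\}}\big[1-h_*e^{L\{H_*(Q)-H(Q)\}}+O(e^{-4L})\big].
$$

*Proof of Lemma 3.4.* Let $k_L$ be the $N_3(0,I/L)$ density. For $t$ in $\mathcal T=[-K'-3,K'+3]^3$, define
$$
W_H(t)=\int_{[-3,3]^3}e^{LH(t+iy)}k_L(y)\,dy .
$$
This is real by symmetry.

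Let $\zeta\in\mathbb C^3$ have independent real and imaginary parts with density $k_L$. Then $\int_{\mathcal T}W_H(t)k_L(t-Q)\,dt$ is the expectation of $e^{LH(Q+\zeta)}$ over an event containing the polydisc $\{\max_l|\zeta_l|\le3\}$. On that event $|H|\le\eta$. The mean value property on the polydisc gives
$$
\int_{\mathcal T}W_H(t)k_L(t-Q)\,dt=e^{LH(Q)}+O(e^{(\eta-9/2)L}).
$$
The same holds for $H_*$. So for $\eta\le1/4$, the measure $\Pi(dt)=(W_H-h_*W_{H_*})\,k_L\,\mathbb I_{\mathcal T}\,dt$ satisfies the required identity. It remains to prove that it is positive.

The integrand defining $W_H(t)$ is $(L/2\pi)^{3/2}e^{L\Psi(iy)}$, where $\Psi(z)=H(t+z)+\frac12\sum_lz_l^2$. By Cauchy's estimates, the derivatives of $H$ up to order three are $O(\eta)$ wherever they are used below. For small $\eta$, the function $\Psi$ is therefore strictly convex on $[-1,1]^3$. Its minimum there, $\psi_H(t)\ge-\eta$, is attained at an interior point $z_0=O(\eta)$.

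Move the contour to $z_0+i[-3,3]^3$, one coordinate at a time. On each connecting piece some $|\operatorname{Im}z_l|$ equals $3$, so $\operatorname{Re}\Psi\le-4$ there. On the new contour,
$$
\Psi(z_0+iy)=\psi_H(t)-\tfrac12y'\{I+\nabla^2H(t+z_0)\}y+O(|y|^3),\qquad \operatorname{Re}\Psi(z_0+iy)\le\psi_H(t)-\tfrac14|y|^2 .
$$
Laplace's method gives $W_H(t)=e^{L\psi_H(t)}\{1+O(\eta)+o(1)\}$ uniformly on $\mathcal T$, and likewise for $H_*$. Since $\psi_{H_*}\le\psi_H$ and $h_*\le h<1$, positivity follows for small $\eta$ and large $L$. ∎

For the rest of the proof of Theorem 3.1, put $L=2\ln n$ and **divide all observations by $\sqrt L$**. Then
$$
\mathbb G=\int\pi_1(\theta)\,\phi_\theta^{\otimes n}\,d\theta,
$$
where $\pi_1$ and $\phi_\theta$ are the $N(0,\rho/L)$ and $N(\theta,s^2/L)$ densities. Given $\theta_0\in\mathbb R$ and $h\in(0,1]$, put
$$
\beta=\frac{\rho}{1+2\rho},\qquad x_0=\frac{\theta_0}{3\beta},\qquad \pi_h(\theta)=\pi_1(\theta)\exp\Big\{-\frac{L(h^{-2}-1)(\theta-\theta_0)^2}{2\beta s^2}\Big\}.
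$$
Let $T_j=\sum_{l=1}^3(x_l-x_0)^j$. Under $\mathbb G$, the conditional law of $\theta$ given three observations is $N(\theta_0+\beta T_1,\beta s^2/L)$. Hence, for a constant $A_n>0$ not depending on $h$,
$$
p_h(x_1,x_2,x_3):=\int\pi_h(\theta)\prod_{l=1}^3\phi_\theta(x_l)\,d\theta=hA_n\exp\Big(\frac{Lh^2\beta T_1^2}{2s^2}\Big)\prod_{l=1}^3\phi_{\theta_0}(x_l). \tag{13}
$$
In particular, $p_1$ is the trivariate density of $\mathbb G$.

**Lemma 3.5.** *Let $\theta_0\in\mathbb R$ and $h\in(0,1)$. There are $K\ge2$ and $r>0$ such that the following holds with $B=[\theta_0-K,\theta_0+K]$. For each $r$-admissible $f$ there is $M>0$ such that, for every sufficiently small $\varepsilon>0$ and all large $n$, some exchangeable three-wise normal law dominates the measure*
$$
\mathbb G_*=h^2\int\pi_{h_*}(\theta)\,N_\theta^3\,q_\theta^{\otimes n}\,d\theta .
$$
*Here $h_*=\sqrt{h^2-M\varepsilon}$, and $q_\theta$ is the probability density*
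$$
q_\theta(x)=N_\theta^{-1}\phi_\theta(x)e^{\varepsilon Lf(x-x_0)}\mathbb I_B(x)
$$
*with normalizing constant $N_\theta$.*

*Proof of Lemma 3.5.* We remove a part of $\mathbb G$, replace it by $\mathbb G_*$ and a filler, and correct the remaining error.

*Removal.* Let $\mathbb G_0=h\int\pi_h(\theta)(\phi_\theta\mathbb I_B)^{\otimes n}d\theta$, so that $\mathbb G_0\le h\mathbb G$. Choose $K\ge 2$ so large that, for large $n$,

- $\pi_h(\theta)\le n^{-4}\pi_1(\theta)$ when $|\theta-\theta_0|>K/2$;
- $n\int_{B^c}\phi_\theta\le n^{-4}$ when $|\theta-\theta_0|\le K/2$.

The trivariate density of $\mathbb G_0$ then differs from $hp_h\mathbb I_{B^3}$ by at most $n^{-4}p_1$.

*Replacement.* For $\tau\in(0,1]$, put
$$
Q=\big(h\sqrt\beta\,T_1/s,\ \tau^4T_2,\ \tau^7T_3\big),\qquad g(y)=\tau^8y^4+\tfrac32\tau^{14}y^6 .
$$
Choose $K'$, independently of $\tau$, so that $Q\in[-K',K']^3$ on $B^3$. Take $\eta$ from Lemma 3.4. By (9),
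$$
J_g(T)=\tfrac12(Q_2^2+Q_3^2)+H(Q),
$$
where $H$ is a polynomial of degree at most six whose coefficients are $O(\tau)$. Fix $\tau$ so that $|H|\le\eta/2$ on the complex set of Lemma 3.4. Then fix $r$ so that $Q\in[-K'-4,K'+4]^3$ implies $T_2^2+T_3^2\le r^2$.

Let $f$ be $r$-admissible. By (10), there is $M>0$ with $J_f\le M\beta T_1^2/(2s^2)$ on this cube. Regard
$$
H_*=H+\varepsilon\{J_f-M\beta T_1^2/(2s^2)\}
$$
as a polynomial in $Q$. For small $\varepsilon$, Lemma 3.4 applies and provides a measure $\Pi$.

By (13), the trivariate density of $\mathbb G_*$ is $hp_h\,h_*e^{L(H_*-H)}\mathbb I_{B^3}$. Also by (13),
$$
hp_h=h^2A_n\,e^{L\{|Q|^2/2+H(Q)\}}\prod_{l=1}^3\phi_{\theta_0}(x_l)e^{-Lg(x_l-x_0)} .
$$
For $t\in\mathbb R^3$ and $y=x-x_0$, define
$$
u_t(x)=(h^2A_n)^{1/3}\phi_{\theta_0}(x)\exp\big[L\{-g(y)+t_1h\sqrt\beta\,y/s+t_2\tau^4y^2+t_3\tau^7y^3\}\big]\mathbb I_B(x).
$$
The filler is the positive measure $\mathbb G_1=\int(\int u_t)^{3-n}\,u_t^{\otimes n}\,\Pi(dt)$. Its trivariate density is
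$$
\int u_t^{\otimes3}\,\Pi(dt)=hp_h\big[1-h_*e^{L(H_*-H)}+O(n^{-8})\big]\mathbb I_{B^3}.
$$
Put $\mathbb P'=\mathbb G-\mathbb G_0+\mathbb G_*+\mathbb G_1$. Then $\mathbb P'\ge(1-h)\mathbb G+\mathbb G_*$. Its trivariate density is $(1+e)p_1$, where $e$ is a symmetric function with $\sup|e|=O(n^{-4})$.

*Correction.* This step is analogous to the passage from almost to exact $k$-wise independence in Alon, Goldreich and Mansour [1]. For each $\theta$, let $e^\theta_0,\dots,e^\theta_3$ be the kernels of the Hoeffding decomposition of $e$ under $\phi_\theta^{\otimes3}$. The kernel $e_j^\theta$ has $j$ arguments and integrates to zero against $\phi_\theta$ in each of them. It is bounded by $2^j\sup|e|$. Define the signed measure
$$
\mathbb D=\int\pi_1(\theta)\sum_{I\subset\{1,\dots,n\},\ |I|\le3}e^\theta_{|I|}(x_I)\ \phi_\theta^{\otimes n}\,d\theta .
$$
Its trivariate density is $ep_1$, and $|\mathbb D|\le Cn^{-1}\mathbb G$. For large $n$, the exchangeable measure $\mathbb P'-\mathbb D$ therefore dominates $\mathbb G_*$ and has trivariate density exactly $p_1$. In particular, it is a probability measure. ∎

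*Proof of Theorem 3.1(b).* On the present scale, the cutoffs $c$ and $d$ tend to $1$ and $s$. Take $\theta_0=1-s$ for the first and $\theta_0=0$ for the second. In both cases the rescaled cutoff $u_n$ tends to $\theta_0+s$. Put $v=\theta_0+s-x_0$ and $w=x_0-\theta_0$.

Fix $h$ and an $r$-admissible $f$, with $r$ as in Lemma 3.5. Write $\theta=\theta_0-\varepsilon s\gamma$, with $\gamma$ in a bounded set. Below, $o(1)$ refers to $n\to\infty$ with $\varepsilon$ fixed and small, and all error terms are uniform in $\gamma$. Since $f$ is Lipschitz on bounded sets, Laplace's principle gives
$$
L^{-1}\ln N_\theta=\max_{x\in B}\Big\{-\frac{(x-\theta)^2}{2s^2}+\varepsilon f(x-x_0)\Big\}+o(1)=\varepsilon f(-w)+O(\varepsilon^2)+o(1). \tag{14}
$$
Integrating $q_\theta$ over $[u_n,u_n+1/L]$ and using $n=e^{L/2}$, we obtain
$$
L^{-1}\ln\Big(n\int_{u_n}^\infty q_\theta\Big)\ge\varepsilon\{f(v)-f(-w)-\gamma\}-O(\varepsilon^2)-o(1). \tag{15}
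$$
When the right side stays above a positive constant, the number of rejections under $q_\theta^{\otimes n}$ tends to infinity in probability.

*The cutoff $c$.* Put $a=s/(1+s)<1/2$. Then $w=as/3$ and $v=(3-a)s/3$, so $w<v/2$. Take $h=1/2$. By Lemma 3.3, we can choose $f$ with
$$
\Gamma:=af(v)+(3-a)f(-w)>0 .
$$
Restrict $\gamma$ to the interval on which $\Gamma/2\le f(v)-f(-w)-\gamma\le\Gamma$. For small $\varepsilon$, the right side of (15) then stays above a positive constant.

We have $\theta_0^2/\rho=\kappa$ and $s\theta_0/\rho=a$. So (14) gives
$$
L^{-1}\ln\{\pi_{h_*}(\theta)N_\theta^3\}=-\frac\kappa2+\varepsilon\{a\gamma+3f(-w)\}+O(\varepsilon^2)+o(1).
$$
Here $a\gamma+3f(-w)\ge(1-a)\Gamma>\Gamma/2$. The corresponding values of $\theta$ form an interval whose length does not depend on $n$. Hence, for small fixed $\varepsilon$ and large $n$, the measure $\mathbb G_*$ gives mass at least $n^{-\kappa+\varepsilon\Gamma/2}$ to the event of a rejection. Lemma 3.5 now gives the first assertion.

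*The cutoff $d$.* Now $\theta_0=x_0=w=0$ and $v=s$. Take any $h\in(0,1)$, and use Lemma 3.3 to choose $f$ with $f(s)>0$. For small $\varepsilon$, the right side of (15) stays above a positive constant on $|\theta|\le L^{-1/3}$.

Since $f(x)=O(x^4)$ near zero, integration over $|x|\le2L^{-1/3}$ shows that $N_\theta\ge1-o(1)$ for these $\theta$. Therefore
$$
\liminf_{n\to\infty}FWER_3(d)\ge h^2\lim_{n\to\infty}\int_{|\theta|\le L^{-1/3}}\pi_{h_*}(\theta)\,d\theta=h^2\Big\{1+\frac{\rho(h_*^{-2}-1)}{\beta s^2}\Big\}^{-1/2}.
$$
Let $\varepsilon\downarrow0$ and then $h\uparrow1$. The right side tends to one. ∎

We now return to the original scale.

**Remark 1.** The laws that establish (b) are exchangeable. By the theorem of Zheng and Zhou [15], they cannot be extended to infinite exchangeable sequences. Thus two coordinates determine an infinite exchangeable normal sequence, while four are needed to keep the maximum of a finite one at its normal size.

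**Remark 2.** For no fixed $m\ge4$ does $FWER_m(c)/FWER_{\mathbb G}(c)$ tend to one. Under $\mathbb G$, given $\theta\in[b,b+1/c]$, the count $V_c$ is binomial with mean between $\alpha$ and a constant. For these $\theta$ and a small constant $\eta>0$, subtract $\eta(-1)^j\binom{m+1}j$ from the conditional probability of $\{V_c=j\}$, for $0\le j\le m+1$. Keep the conditional law of the observations given $(\theta,V_c)$.

The $m$-dimensional marginals of that conditional law are polynomials of degree at most $m$ in $V_c$, so the new law is $m$-wise normal. Its FWER is larger by $\eta\,\mathbb G(b\le\theta\le b+1/c)\asymp FWER_{\mathbb G}(c)$.

Convergence to zero, without the normal rate, needs much less. Dey and Bhandari [7] extend Theorem 2.1 to correlations bounded below by a positive constant, using Slepian's inequality. A variant of the bound of Kounias [9] gives this conclusion from bivariate marginals alone.

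**Theorem 3.2.** *Suppose each pair $(X_i,X_j)$ is standard bivariate normal with correlation $\rho_{ij}\ge\rho$. If $c>0$, then*
$$
\mathbb P(V_c\ge1)\le(1+\alpha)\,\bar\Phi\big(\sqrt{\kappa(\rho^2)}\,c\big)=n^{-\kappa(\rho^2)+o(1)}.
$$

*Proof of Theorem 3.2.* Put $t=\sqrt{\kappa(\rho^2)}\,c=\rho c/(1+\sqrt{1-\rho^2})$. For $x>c$ and every $i$,
$$
\mathbb P(X_1\le t\mid X_i=x)\le\bar\Phi\Big(\frac{\rho c-t}{\sqrt{1-\rho^2}}\Big)=\bar\Phi(t).
$$
Hence
$$
\mathbb P(V_c\ge1)\le\mathbb P(X_1>t)+\sum_i\mathbb P(X_i>c,\ X_1\le t)\le(1+\alpha)\bar\Phi(t).\qquad∎
$$

Normal marginals and correlation $\rho$ alone are not enough. Let the statistics be all equal with probability $\rho$, and independent otherwise. The Bonferroni FWER then tends to $(1-\rho)(1-e^{-\alpha})>0$.

## 4. Generalized familywise error rates

The $k$-FWER is the probability of at least $k$ false rejections. Lehmann and Romano [10] control it with the cutoff $c_{k\alpha,n}=\Phi^{-1}(1-k\alpha/n)$. Let $k\text{-}FWER_m$ be the supremum of the $k$-FWER of their procedure over $\mathcal P_m$.

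**Corollary 4.1.** *Fix $\alpha,\rho\in(0,1)$ and a positive integer $k$. If $m\ge4$, then*
$$
k\text{-}FWER_m\asymp n^{-\kappa}(\ln n)^{-(1-\kappa)/2},
$$
*which is also the order of the $k$-FWER under $\mathbb G$. If $m\in\{2,3\}$, then for some $\epsilon>0$ and all large $n$,*
$$
n^{-\kappa+\epsilon}\le k\text{-}FWER_m\le n^{-\kappa(\rho^2)+o(1)}.
$$

*Proof of Corollary 4.1.* Our arguments for the cutoff $c_{\alpha,n}$ use only that $\alpha$ is a fixed positive number. They therefore apply with $k\alpha$ in its place. The upper bounds follow because the $k$-FWER is at most the FWER at the same cutoff.

Under $\mathbb G$, given $\theta\ge(1-s)c_{k\alpha,n}$, the number of rejections stochastically dominates a $\mathrm{Binomial}(n,k\alpha/n)$ variable. This gives the first lower bound, as in (1). The second follows from the proof of Theorem 3.1(b), where the number of rejections under $q_\theta^{\otimes n}$ tends to infinity in probability. ∎

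## 5. Numerical Illustration

Table 1 evaluates the two exponents from their formulas. For $m\ge4$, the worst-case Bonferroni FWER is $n^{-\kappa(\rho)+o(1)}$. For $m=2$ and $m=3$, its exponent of decay is at least $\kappa(\rho^2)$ and strictly less than $\kappa(\rho)$.

**Table 1.** Exponents of decay of the Bonferroni FWER

| $\rho$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\kappa(\rho)$ | .026 | .089 | .172 | .292 | .519 |
| $\kappa(\rho^2)$ | .003 | .024 | .072 | .167 | .393 |

We report no simulation. The polynomial in Lemma 3.3 is not explicit, and the gap $\epsilon$ produced by our proof may be very small.

## 6. Concluding Remarks

Positive correlation drives the Bonferroni FWER to zero as soon as pairs of statistics are jointly normal. Using that correlation to lower the cutoff all the way to its normal value needs more. Four-wise normality makes this asymptotically valid, while under three-wise normality a false rejection can occur with probability tending to one.

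We have not determined the exact worst-case exponents for $m=2$ and $m=3$. Our results concern the largest possible FWER, and leave open how small it can be under four-wise normality. It is also open whether some fixed order of normality keeps the cutoff (2) valid for all correlation matrices with entries at least $\rho$.
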